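# Selective genotyping over two generations: the thresholds m² and m³ for mapping m additive QTLs of comparable size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many individuals must be genotyped to find all the QTLs of a trait when $N$ individuals can be phenotyped. We consider haploid or doubled haploid lines under Haldane's model, with at most $m$ additive QTLs whose effects are of order $m^{-1/2}$. The QTLs lie on the markers of a known map, which has a fixed minimal spacing and between $m\log^2m$ and polynomially many markers.

With one generation, $m^{1+o(1)}$ genotypes are needed for every polynomial $N$, however the individuals are selected. With a second generation, produced before any genotyping, two thresholds appear. First, $O(m^2\log m)$ phenotypes and $O(\sqrt{m\log m})$ genotypes suffice. Second, $O(m^3)$ phenotypes and $O(\log m)$ genotypes suffice, because the number of QTLs and most of the parents' QTL alleles can then be read from phenotypes alone. This last method takes exponential time, and a polynomial time version uses a larger polynomial $N$.

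We prove that the exponents 2 and 3 are optimal among all such two-generation designs. The exponent of the genotyping budget is determined for $N=m^\alpha$ with $1<\alpha<2$, $2<\alpha\le5/2$ and $\alpha>3$. For $5/2<\alpha<3$ we only bound it.

## 1. Introduction

### 1.1. Context and goal of the study

Let $A$ and $B$ be two homozygous founders. We work with haploid or doubled haploid individuals, as in yeast genetics and plant breeding. A genotype is a vector of $\{-1,+1\}^K$ giving the founder of origin at markers $t_1<\dots<t_K$.

An offspring of $A\times B$ is called a *line*. Its genotype $X$ has the same law as in a backcross. Under Haldane's model [11], it is a symmetric Markov chain with covariance
$$\Sigma_{kk'}=e^{-2|t_k-t_{k'}|}.$$
Markers on different chromosomes are at infinite distance. A *progeny* of parents $x$ and $\tilde x$ has genotype
$$\frac{x_k+\tilde x_k}2+\xi_k\,\frac{x_k-\tilde x_k}2,\qquad k=1,\dots,K,$$
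where the meiosis vector $\xi$ is an independent copy of $X$. An individual with genotype $x$ has phenotype
$$Y=\mu+\sum_{k=1}^Kq_kx_k+\sigma\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1).\tag{1}$$
The Quantitative Trait Loci (QTLs) form the set $S=\{k:q_k\neq0\}$, which we want to recover. The following assumption holds throughout.

**(H)** The constants $d,\sigma,a_-,a_+>0$ and $\beta>1$ are fixed, and $m\to\infty$. The map is known, its markers are at least $d$ Morgans apart, and $m\log^2m\le K\le m^\beta$. The vector $q$ belongs to the class $\mathcal Q_m$ defined by $|S|\le m$ and $a_-\le\sqrt m\,|q_k|\le a_+$ for $k\in S$.

Selective genotyping replaces genotypes by cheaper phenotypes: one phenotypes $N$ individuals and genotypes the $n$ most extreme. The idea is due to Lebowitz, Soller and Beckmann [18] and was developed in [17, 4]. Optimal two-phase designs are treated in [26].

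Rabier and Delmas [23] analysed several linked QTLs under local alternatives and built the SgenoLasso on that analysis. By their Theorem 2.4, when phenotyping is free, one extreme genotype is worth about $2\log(N/n)$ random ones for large $N/n$. This gain is logarithmic. It stays close to the sample size $m\log(K/m)$ of sparse regression at a fixed signal to noise ratio (see [24] and its references). Algorithms for truncated samples work at the order $m\log K$ [5].

Our goal is to find how far phenotypes can really replace genotypes. Section 6 of [23] produces progeny from the selected individuals in order to test predictions. Here we phenotype progeny in order to map the trait.

Ungenotyped progeny already serve in granddaughter designs [29], where family *means* reduce the environmental noise on the parents. We use family *variances*, which are squared distances between parents at the QTLs. Variances have long been used in diallel analysis [13] and to estimate an effective number of genes [2]; see also [14]. We show that they determine the individual genes. To our knowledge, neither the resulting thresholds nor lower bounds for two-generation designs were known.

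### 1.2. Roadmap

Section 2 defines the designs. It states the main result (Theorem 2.2) and the lower bounds behind it (Theorem 2.3). Section 3 describes two mapping methods, and Section 4 gives their guarantees. The Appendix offers some intuition, and Supplement A contains the proofs.

## 2. Theoretical results

**Notation.** We set $L=\log m$ and $\rho=e^{-2d}<1$. The positive constants $c$ and $C$ depend only on those in (H), and may change from line to line.

**Definition 2.1.** A *design* with $N=N_1+N_2$ phenotypes and $n$ genotypes has four steps, each possibly randomized.

1. Produce and phenotype $N_1$ lines.
2. Using these phenotypes, choose $N_2$ pairs of parents among the lines and founders, with repetitions allowed. Produce and phenotype one progeny per pair.
3. Genotype at most $n$ individuals of either generation, one at a time. Each choice may use all the phenotypes and all the earlier genotypes.
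4. Output a set $\hat S$.

The design *succeeds* if $\mathbb P(\hat S=S)\ge0.9$ for every $q\in\mathcal Q_m$. Let $n_2(N)$ be the least $n$ for which some design with at most $N$ phenotypes succeeds. Let $n_1(N)$ be the same quantity under the constraint $N_2=0$.

Every form of one-generation selective genotyping, whether on one tail, two tails or the centre, has $N_2=0$.

### 2.1. Main result

**Theorem 2.2.** *Assume (H), and let $N=\lfloor m^\alpha\rfloor$ with $\alpha>1$ fixed. Then $n_1(N)=m^{1+o(1)}$ for every such $\alpha$, whereas $n_2(N)$ is as follows.*

| Phenotypes | Genotypes needed with two generations |
|---|---|
| $1<\alpha<2$ | $m^{1+o(1)}$ |
| $2<\alpha\le5/2$ | $m^{1/2+o(1)}$ |
| $5/2<\alpha<3$ | between $m^{3-\alpha-o(1)}$ and $m^{1/2+o(1)}$ |
| $\alpha>3$ | of exact order $\log m$ |

A polynomial saving in genotypes is therefore impossible for $\alpha<2$ and possible for $\alpha>2$. A subpolynomial number of genotypes is impossible for $\alpha<3$ and possible for $\alpha>3$. We expect the exponent $1/2$ to hold in the third row too, but we have not proved it.

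### 2.2. Lower bounds for all designs

**Theorem 2.3.** *Assume (H) and $N\le m^\beta$. For $m$ large, every successful design satisfies*
$$\text{(a) }\ n\ge cL,\qquad\text{(b) }\ n+\frac{N_2}m\ge\frac{cm}L,\qquad\text{(c) }\ n^2+\frac{nN_2}{m^2}\ge\frac{cm}{L^4}.$$
*This remains true if $\mu$, $\sigma$ and the exact genetic values $\sum_kq_kX_k$ of all the lines are revealed before Step 2.*

The proof is in Section A.4. The bounds hold on every map that satisfies (H). By the last sentence of the theorem, even perfect progeny testing of the lines leaves the one-generation budget at $m^{1+o(1)}$.

Bound (c) is the delicate one. Once $N_2\gg m^2$, the phenotypes can carry far more than the $m$ bits being sought. One has to show that little of this information concerns the genotyped individuals, although these are chosen after the data are seen.

Theorem 2.2 follows from Theorem 2.3, with $\beta$ increased to exceed $\alpha$, and from Theorems 4.1 and 4.2 below.

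## 3. Gene mapping from family variances

Set $\Gamma=\operatorname{diag}(q)\,\Sigma\operatorname{diag}(q)$. By (1), the phenotypic variance in the family $x\times\tilde x$ is
$$V(x,\tilde x)=\sigma^2+\tfrac14(x-\tilde x)^\top\Gamma(x-\tilde x).\tag{2}$$
Breeders use this formula to predict a variance from estimated effects [19]. We invert it.

In a *factorial design*, each line $x_i$ of a first group is crossed with each line $\tilde x_j$ of a second group, and each family has $2R$ progeny. The variance of family $(i,j)$ is estimated without bias by
$$\hat V_{ij}=\frac1{2R}\sum_{r=1}^R(Y_{ij,2r-1}-Y_{ij,2r})^2 .$$

### 3.1. A scan with genotyped parents

Take two groups of $2M$ lines and genotype all of them. Put $\Delta_i=x_{2i-1}-x_{2i}$, $\tilde\Delta_j=\tilde x_{2j-1}-\tilde x_{2j}$ and
$$W_{ij}=\hat V_{2i-1,2j-1}-\hat V_{2i-1,2j}-\hat V_{2i,2j-1}+\hat V_{2i,2j}.$$
As in [23], the known map serves to decorrelate the markers. We estimate $q_k^2$ by
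$$\hat\Gamma_k=-\frac1{2M^2}\sum_{i,j=1}^MW_{ij}\,(\Sigma^{-1}\Delta_i)_k\,(\Sigma^{-1}\tilde\Delta_j)_k,$$
and we select $\hat S=\{k:\hat\Gamma_k>a_-^2/(2m)\}$.

This scan is a relative of Haseman–Elston regression [12]. That $n^2$ second-order measurements can identify nearly $n^2$ active variables is known in signal processing [22, 7].

### 3.2. Reading QTL genotypes without markers

Take two groups of $M$ lines. Let $p=|S|$, and let $Z$ and $\tilde Z$ be the unobserved $M\times p$ matrices of their QTL genotypes. Write $\mathbf 1$ for the vector of ones, $\Pi_0$ for the projector on $\mathbf 1^\perp$, and $\Gamma_S$ for the restriction of $\Gamma$ to $S$. By (2),
$$-2\,\Pi_0\hat V\Pi_0=\Pi_0Z\,\Gamma_S\,(\Pi_0\tilde Z)^\top+\text{noise}.\tag{3}$$
The method has three steps. The tolerance $\epsilon$ is specified in Section A.3.

1. Count the singular values of (3) above $cM/m$. Let $\hat\Pi$ be the projector on the span of $\mathbf 1$ and of the corresponding left singular vectors.
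2. List $\mathcal C=\{y\in\{\pm1\}^M:\|y-\hat\Pi y\|\le\epsilon\sqrt M\}$. Group $y$ with $y'$ when $|y^\top y'|>M(1+\rho)/2$. Discard the group of $\mathbf 1$ and keep one vector from each other group.
3. Genotype $n$ lines drawn at random, with replacement, from the first group. Assign each kept vector to the marker that has the largest absolute inner product with it on these lines.

Only the last step uses markers. Searching a subspace for vertices of the cube is an idea from binary matrix factorization [25]; see also [16] for an efficient noiseless algorithm. Here the factors are linked and the data are noisy.

## 4. Theoretical properties of the methods

In this section, "with high probability" means with probability tending to one, uniformly over $\mathcal Q_m$.

**Theorem 4.1.** *Assume (H). With $R=m$ and $M=\lceil C\sqrt{mL}\,\rceil$, the scan of Section 3.1 returns $S$ with high probability. It uses $O(\sqrt{mL})$ genotypes and $O(m^2L)$ phenotypes. Without progeny, $O(mL)$ genotyped lines suffice.*

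**Theorem 4.2.** *Assume (H), and fix $0<\eta\le(1-\rho)/20$. The following hold with high probability.*

*(i) Let $M=R=\lceil C_\eta m\rceil$, so that $N=O(m^3)$. Steps 1 and 2 of Section 3.2 return exactly $p$ vectors. Up to order and signs, each differs from the corresponding column of $Z$ in at most $\eta M$ entries.*

*(ii) Step 3 then returns $S$ from $n=\lceil C_\eta L\rceil$ genotypes.*

*(iii) Let $M=m^5$ and $R=\lceil m^C\rceil$. A randomized polynomial time algorithm recovers the columns of $Z$ exactly, up to order and signs, from the phenotypes alone. Step 3 again returns $S$ from $O(L)$ genotypes.*

By Theorem 2.3(c), any design with $O(L)$ genotypes needs $N\ge c\,m^3/L^5$. So (i) and (ii) use an optimal number of phenotypes up to logarithms.

These budgets are large in practice, and the methods rely on additivity and on a common environmental variance. The theorems describe what the data contain; they are not field recommendations.

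## Appendix. Intuition on the thresholds

This paragraph is heuristic. Family variances fluctuate by about $m^{-1/2}$, so one progeny brings about $1/m$ units of information beyond the family mean. A map requires about $m$ units, which gives the threshold $m^2$. Among $n$ genotyped parents there are about $n^2$ distances, which gives $n\approx\sqrt m$. Distances among ungenotyped parents place them in $\mathbb R^m$ only up to a rotation. The cube fixes that rotation once there are more than $m$ parents. This takes $m^2$ families of $m$ progeny, which gives the threshold $m^3$.

# Supplement A: Proofs

We use standard facts on the sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$: the inequalities of Hoeffding, Bernstein and Dudley, and net arguments [28]. In particular $\mathbb Ee^{|W|/b}\le2$ whenever $\|W\|_{\psi_1}\le b$.

## A.1. Preliminaries

**Lemma A.1.** *Let $X$ be a symmetric $\pm1$ Markov chain with covariance $\Sigma$ and neighbour correlations in $[0,\rho]$.*

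*(i) The eigenvalues of $\Sigma$ lie in $[c,C]$. Moreover $|(\Sigma^{-1}X)_k|\le C$ and $\|v^\top X\|_{\psi_2}\le C\|v\|$.*

*(ii) For every symmetric matrix $\Theta$, $\operatorname{Var}(X^\top\Theta X)\ge c\sum_{s\ne t}\Theta_{st}^2$. The same holds for the vector $(1,X)$.*

The lemma applies to any subset of the markers.

*Proof.* (i) The innovations $X_k-\mathbb E(X_k\mid X_{k-1})$ are martingale differences bounded by 2, with variances in $[1-\rho^2,1]$. They are obtained from $X$ through a bidiagonal matrix within $\rho$ of the identity in operator norm. Hence $\Sigma$ is well conditioned and $\Sigma^{-1}$ is tridiagonal. Azuma's inequality gives the $\psi_2$ bound.

(ii) For $s<t$, let $\zeta_{st}$ be $X_sX_t/4$ divided by the conditional probability of the observed $(X_s,X_t)$ given the other coordinates. Then $|\zeta_{st}|\le C$, and $\zeta_{st}$ depends on at most six coordinates.

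Summing over the four values of $(X_s,X_t)$ shows that $\mathbb E(\zeta_{st}X^\top\Theta X)=2\Theta_{st}$. It also shows that $\zeta_{st}$ is orthogonal to every function that omits $X_s$ or omits $X_t$. So the $\zeta_{st}$ are centred, and each row of their Gram matrix has at most 15 nonzero entries, all bounded. Bessel's inequality gives the claim.

Finally, multiplying $(1,X)$ by an independent sign preserves quadratic forms and yields a chain of the same kind. ∎

By (i), given the parents, $\hat V_{ij}-V(x_i,\tilde x_j)$ is an average of $R$ centred variables with $\psi_1$ norm at most $C$. All these variables are independent.

## A.2. Proof of Theorem 4.1

By (2), the conditional mean of $W_{ij}$ given the parents is $-\frac12\Delta_i^\top\Gamma\tilde\Delta_j$. Fix $k$, let $e_k$ be the $k$th basis vector, and write
$$\frac1{2M}\sum_i(\Sigma^{-1}\Delta_i)_k\,\Delta_i=e_k+\delta .$$
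Define $\tilde\delta$ in the same way from the second group. The conditional mean of $\hat\Gamma_k$ is
$$(e_k+\delta)^\top\Gamma(e_k+\tilde\delta)=q_k^2+\delta^\top\Gamma e_k+(e_k+\delta)^\top\Gamma\tilde\delta .$$

The vectors $\delta$ and $\tilde\delta$ are independent and centred. By Lemma A.1, $\|v^\top\delta\|_{\psi_2}\le C\|v\|/\sqrt M$. A net argument gives $\|\delta_S\|\le C\sqrt{m/M}$ with probability at least $1-e^{-m}$.

The matrix $\Gamma$ is supported on $S\times S$ and has norm at most $C/m$. We bound the last term above conditionally on $\delta$, and we apply Bernstein's inequality to the noise in the $\hat V_{ij}$. With probability $1-O(K^{-2})$,
$$|\hat\Gamma_k-q_k^2|\le\frac Cm\Big(1+\sqrt{\frac mM}\Big)\sqrt{\frac LM}+C\sqrt{\frac L{M^2R}} .$$
For $R=m$ and $M$ a large multiple of $\sqrt{mL}$, this is less than $a_-^2/(2m)$. A union bound over $k$ proves the first claim.

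Without progeny, use the phenotypes of $2M$ genotyped lines. The statistic $(2M)^{-1}\sum_i(Y_{2i-1}-Y_{2i})(\Sigma^{-1}\Delta_i)_k$ has mean $q_k$. With high probability its error is at most $C\sqrt{L/M}$ for all $k$. Thresholding its absolute value at $a_-/(2\sqrt m)$ recovers $S$ when $M\ge CmL$. ∎

## A.3. Proof of Theorem 4.2

The proof has four parts:

- estimation of the subspace;
- sign vectors close to the subspace;
- grouping and assignment to markers;
- the polynomial time algorithm.

All the events below hold with high probability.

### Estimation of the subspace

Suppose that $R\ge M\ge Cm$. Let $Z_+=[\mathbf 1,Z]$, with rows $z_i$, and let $\Pi$ be the projector on its column space. Bernstein's inequality and a net show that $Z_+^\top Z_+/M$ is within $C\sqrt{m/M}$ of its mean in operator norm. So the singular values of $Z_+$, $\Pi_0Z$ and $\Pi_0\tilde Z$ are of order $\sqrt M$. The signal in (3) therefore has rank $p$, and its nonzero singular values are at least $2cM/m$.

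For unit vectors $v$ and $w$, Bernstein's inequality gives
$$\mathbb P\big(|v^\top(\hat V-V)w|>t\big)\le2e^{-cR\min(t,t^2)} .$$
By a net argument, the noise in (3) has norm at most $C\sqrt{M/R}$. Hence Step 1 counts exactly $p$ singular values. Wedin's perturbation theorem gives
$$\|\hat\Pi-\Pi\|\le\epsilon:=Cm/\sqrt{MR}.\tag{4}$$

### Sign vectors close to the subspace

Take $M=R$ and set $\epsilon'=\sqrt{m/M}$, which is small. By (4), $\mathcal C$ contains the columns of $Z_+$.

Conversely, let $y\in\mathcal C$ and write $\Pi y=Z_+v$. Then $\|v\|\le C$ and $\|y-Z_+v\|\le2\epsilon\sqrt M$. It follows that
$$\frac1M\sum_i\big||v^\top z_i|-1\big|\le2\epsilon .$$
As a process in $v$, the centred left side vanishes at $0$. Its increments have $\psi_2$ norm at most $C\|v-v'\|/\sqrt M$. By Dudley's inequality it is at most $C\epsilon'$ in absolute value, uniformly on $\|v\|\le C$.

Thus, for a fresh line, $F=v^\top(1,X_S)$ satisfies $\mathbb E\big||F|-1\big|\le C\epsilon'$. This implies $\|v\|\ge c$. Since $F$ has bounded moments, the Cauchy–Schwarz inequality gives $\mathbb E(F^2-1)^2\le C\sqrt{\epsilon'}$.

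Let $v_s$ be a coordinate of largest modulus. Lemma A.1(ii) with $\Theta=vv^\top$ yields
$$\|v\|^2\,\|v-v_se_s\|^2\le\sum_{t\ne t'}v_t^2v_{t'}^2\le C\sqrt{\epsilon'} .$$
Hence $\|y-v_sZ_+e_s\|^2\le C\sqrt{\epsilon'}M$. Each entry where $y$ differs from $\operatorname{sign}(v_s)Z_+e_s$ contributes at least 1 to this squared norm. If $C_\eta$ is large, there are at most $\eta M$ such entries.

### Grouping and assignment to markers

Call $|y^\top y'|/M$ the correlation of two sign vectors. By Hoeffding's inequality, any two distinct vectors among $\mathbf 1$ and the $K$ marker columns have correlation at most $\rho+\eta$.

Two elements of $\mathcal C$ therefore have correlation at least $1-4\eta$ if they are close to the same column of $Z_+$, and at most $\rho+5\eta$ otherwise. These values lie on opposite sides of $(1+\rho)/2$, which proves (i).

A kept vector has correlation at least $1-2\eta$ with its own marker, and at most $\rho+3\eta$ with any other. By Hoeffding's inequality, $C_\eta L$ sampled lines estimate all these $pK$ correlations to within $\eta$. This proves (ii).

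### The polynomial time algorithm

We combine the constant modulus idea of [27] with simultaneous diagonalization [20, 1]. Take $M=m^5$. Call a quantity *negligible* if it is at most $m^{C}\epsilon$, with $C$ independent of $R$. By (4), it can be made smaller than any fixed power of $1/m$ by taking for $R$ a large power of $m$.

Let the columns of $\Xi/\sqrt M$ be an orthonormal basis of the range of $\hat\Pi$, and write $\Pi\Xi=Z_+G$. Then $\|G\|$ and $\|G^{-1}\|$ are at most $C$, and $\Xi-Z_+G$ is negligible. Let $\Xi_i$ be the rows of $\Xi$. On symmetric matrices, compute the quadratic form
$$\Theta\longmapsto\text{empirical variance of }(\Xi_i^\top\Theta\,\Xi_i)_{i\le M}.$$

Up to a negligible error, this form is the empirical variance of $z_i^\top G\Theta G^\top z_i$. The latter vanishes on the space
$$\mathcal B=\{G^{-1}DG^{-\top}:D\text{ diagonal}\},\qquad\dim\mathcal B=p+1 .$$
It is also at least $c\operatorname{dist}(\Theta,\mathcal B)^2$, in Frobenius norm. This follows from Lemma A.1(ii), because the empirical covariance matrix of the products $z_{is}z_{it}$ is within $Cm^2\sqrt{L/M}=o(1)$ of the true one in operator norm. By the Davis–Kahan theorem, the $p+1$ lowest eigenvectors of the computed form give the projector on $\mathcal B$ up to a negligible error.

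Project two independent standard Gaussian symmetric matrices. Up to negligible errors we obtain $\Theta_r=G^{-1}D_rG^{-\top}$ for $r=1,2$. The diagonals of $D_1$ and $D_2$ are independent centred Gaussian vectors with covariance between $cI$ and $CI$. With probability $1-O(1/m)$, their entries have modulus in $[m^{-2},m]$, and the diagonal entries of $D_1D_2^{-1}$ are $m^{-4}$ apart.

The matrix $\Theta_1\Theta_2^{-1}=G^{-1}D_1D_2^{-1}G$ has the eigenvectors $G^{-1}e_s$. Its eigenbasis is well conditioned and its eigenvalues are separated. So the computed eigenvectors $\hat w_s$ equal these, up to scale and a negligible error. Since $Z_+G\,G^{-1}e_s=Z_+e_s$, the vector $\operatorname{sign}(\Xi\hat w_s)$ is exactly $\pm Z_+e_s$. We discard the constant vector and apply Step 3 as before. ∎

## A.4. Proof of Theorem 2.3

The proof has five parts:

- reduction to unlinked candidate loci;
- proof of (a);
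- conditioning on the genetic values;
- proof of (b);
- proof of (c).

The last part rests on a lemma proved in Section A.5. Let $\Omega_b$ be the set of subsets of $\{1,\dots,m\}$ of size $b$. For a law $\nu$ on $\Omega_b$, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform law.

If $u$ is uniform on $\Omega_b$, the overlap $|u\cap z|$ has the same hypergeometric law $h$ for every $z\in\Omega_{b'}$. If $u\sim\nu$, let $g_z$ be the density of the overlap with respect to $h$. Set
$$\mathrm{Hel}(\nu,z)=\mathbb E_h(\sqrt{g_z}-1)^2 .$$

**Lemma A.2.** *Let $m$ be large, let $b,b'\in[m/3,2m/3]$, and let $z$ be uniform on $\Omega_{b'}$. For every $\nu$ and every $\delta\in(0,1/2]$,*
$$\|\mathrm{Hel}(\nu,z)\|_{\psi_1}\le\frac Cm\Big(\mathrm{KL}(\nu)\log\frac1\delta+\delta\Big).$$

### Reduction to unlinked candidate loci

Choose $2m$ candidate markers whose indices are $\lfloor K/2m\rfloor$ apart, and arrange them in $m$ pairs. A uniform vector $\theta\in\{0,1\}^m$ selects one QTL in each pair, with effect $q=a_-/\sqrt m$. It suffices to bound the probability of recovering $\theta$.

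To each line attach its $2m$ candidate alleles. To each progeny attach its meiosis vector at the candidates. We call these the *bits* of the individual. Making all the bits independent and uniform costs at most $Nm\rho^{\lfloor K/2m\rfloor}=o(1)$ in total variation, and we do so.

When an individual is genotyped, we *open* it and its parents other than the founders; that is, we reveal their bits. The other markers can then be simulated by the experimenter. At most $3n$ individuals are opened, of which at most $2n$ are lines.

The joint law of the QTL bits, the phenotypes and the crosses does not depend on $\theta$. The bits at the $m$ neutral candidates are independent of them.

### Proof of (a)

Add dummy individuals so that exactly $3n$ are opened. The neutral bits of a newly opened individual are fresh. So each pair, independently and with probability $2^{-3n}$, shows equal bits at its two candidates in every opened individual.

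Flipping $\theta$ at such a pair leaves the likelihood of the observations unchanged. The probability of success is therefore at most $(1-2^{-3n-1})^m$. This gives (a).

### Conditioning on the genetic values

Let $u_j\subset\{1,\dots,m\}$ be the set of QTLs at which line $j$ carries the allele $+1$. Its genetic value is determined by $|u_j|$.

Condition on all the $|u_j|$, on the phenotypes of the lines and on the experimenter's randomization. This fixes the crosses. The $u_j$ are now independent, uniform on their sets $\Omega_{|u_j|}$, and independent of $\theta$. With probability $1-o(1)$, every line satisfies
$$m/3\le|u_j|\le2m/3,\qquad|\Omega_{|u_j|}|\ge2^mm^{-C}.\tag{5}$$
We fix such a conditioning and write $\mathbb P$ for the conditional law.

For $j\ne k$, let $T_{jk}=|u_j\cap u_k|$, with law $h_{jk}$. Let $\mathcal T$ be the event that, for all such pairs,
$$|T_{jk}-\mathbb ET_{jk}|\le C\sqrt{mL}\qquad\text{and}\qquad h_{jk}(T_{jk})\ge m^{-C}.$$
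Hoeffding's inequality and a union bound give $\mathbb P(\mathcal T)=1-o(1)$.

The mean phenotype of a progeny is known. After centring, its density is $\varphi_H$, the density of $\sigma\varepsilon$ plus $q$ times a sum of $H$ independent signs. Here $H$ is the number of QTLs at which the parents differ. It is a function of their overlap, and it is known if a parent is a founder or if the parents coincide.

Let $H^0$ be the smallest value of $H$ allowed by $\mathcal T$. On $\mathcal T$, $r=H-H^0$ lies in $[0,C\sqrt{mL}]$. Let $s_r$ and $s_r'$ be independent sums of $r$ signs. Convolution decreases the $\chi^2$ divergence, so
$$\int\frac{\varphi_H^2}{\varphi_{H^0}}\le\int\frac{\varphi_r^2}{\varphi_0}=\mathbb Ee^{q^2s_rs_r'/\sigma^2}\le\Big(1-\frac{r^2q^4}{\sigma^4}\Big)^{-1/2}\le e^{CL/m}.$$
Let $\mathrm{Lik}$ be the product of the ratios $\varphi_H/\varphi_{H^0}$ over any fixed set of progeny, evaluated at their centred phenotypes. Then
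$$\mathbb E(\mathrm{Lik}\,1_{\mathcal T})\le e^D,\qquad D:=CN_2L/m.\tag{6}$$

The opened set has at most $(N+1)^n$ possible values $J$. For each fixed $J$, consider the estimator that runs the design and aborts if it needs to open an individual outside $J$. If the design is correct, then one of these estimators is correct. We bound the probability for each fixed $J$, and then sum.

### Proof of (b)

Fix $J$. Let $X_J$ be the bits of the opened lines. Let $\omega$ consist of the bits and the environmental noise of the opened progeny, and let $\mathbf Y$ be the phenotypes of the other progeny.

The estimator is a function of $(X_J,\omega,\mathbf Y)$ and of the genetic values of the opened progeny. Trying all these values gives a list of at most $(m+1)^n$ outputs, determined by $(X_J,\omega,\mathbf Y)$. Let $\mathcal E$ be the event that the list contains $\theta$.

Let $\mathbb Q$ be the law under which the centred entries of $\mathbf Y$ are drawn from the $\varphi_{H^0}$, independently of everything else. By (5), the density of $X_J$ given $\theta$ is at most $m^{Cn}$ with respect to the uniform law. Hence
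$$\mathbb Q(\mathcal E)\le m^{Cn}\,2^{-m}\times(\text{size of the list}).\tag{7}$$
By (6) and the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E\cap\mathcal T)\le(e^Dm^{Cn}2^{-m})^{1/2}$. After summing over $J$, success requires $D+CnL\ge cm$. This is (b).

### Proof of (c)

Set $\kappa=CnL$, with $C$ so large that $n(N+1)^ne^{-\kappa}\to0$. Fix $J$.

Write $z_1,\dots,z_{n'}$, with $n'\le2n$, for the QTL sets of the opened lines. Write $U=(u_j)$ for those of the unopened lines. Let $\mathbf Y^0$ be the phenotypes from crosses between two distinct unopened lines. Let $\mathbf Y^i$ be those from crosses between $z_i$ and an unopened line.

All the remaining progeny phenotypes can be generated from three ingredients: the overlaps among opened lines, the genetic values of opened progeny, and independent noise. We add this noise to $\omega$, and we try all values of the first two ingredients. This gives a list of at most $m^{Cn^2}$ outputs, determined by $(X_J,\omega,\mathbf Y^0,\dots,\mathbf Y^{n'})$. Again let $\mathcal E$ be the event that it contains $\theta$.

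Now let $\mathbb Q$ make $(\theta,X_J,\omega),\mathbf Y^0,\dots,\mathbf Y^{n'}$ independent, each with its law under $\mathbb P$. Then (7) still holds. Put
$$\mathcal F_i=\sigma(\mathbf Y^0;\ z_l,\mathbf Y^l\text{ for }1\le l<i).$$
The key fact is that $z_i$ is independent of $(U,\mathcal F_i)$. Writing $\pi$ for densities under $\mathbb P$, we get
$$\Lambda:=\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^{n'}\Lambda_i,\qquad\Lambda_i=\frac{\pi(\mathbf Y^i\mid z_i,\mathcal F_i)}{\pi(\mathbf Y^i)}.$$

We claim that, with $\tau=CL^4(n^2+nN_2/m^2)$,
$$\mathbb P(\mathcal T,\ \log\Lambda>\tau)\le Cne^{-\kappa}.\tag{8}$$
Given (8), we have $\mathbb P(\mathcal E\cap\mathcal T)\le Cne^{-\kappa}+e^\tau m^{Cn^2}2^{-m}$. Summing over $J$ then proves (c).

To prove (8), let $\nu_{ij}$ be the law of $u_j$ given $\mathcal F_i$ and $(u_l)_{l<j}$. Let $f_{ij}$ be its density with respect to the uniform law. Write $T_{ij}=|u_j\cap z_i|$, and let $g_{ij}$ be the density of this overlap with respect to $h_{ij}$ when $u_j\sim\nu_{ij}$. Set
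$$F_i=\prod_jf_{ij}(u_j),\qquad k_i=\sum_j\mathrm{KL}(\nu_{ij}),\qquad\Phi_i=\sum_j\mathrm{Hel}(\nu_{ij},z_i).$$
Each of the five bounds below follows from Markov's inequality. Each holds on $\mathcal T$ outside an event of probability at most $2e^{-\kappa}$.

**Step 1: $\log F_i\le D+2\kappa$.** The variable $F_i$ is the posterior density of $U$ given $\mathcal F_i$. So $F_i=\mathrm{Lik}/\overline{\mathrm{Lik}}$, where $\mathrm{Lik}$ is taken over $\mathbf Y^0,\dots,\mathbf Y^{i-1}$ and the bar averages over $U$. Use (6) and $\mathbb E(1/\overline{\mathrm{Lik}})=1$.

**Step 2: $k_i\le4\log F_i+4m\kappa$.** Put $\vartheta(x)=x\log x-x+1$ and $\lambda=1/m$. Comparing second derivatives on $(0,2^m]$ gives
$$x^{1-\lambda}\le1+(1-\lambda)(x-1)-\lambda\vartheta(x)/4 .$$
Since $f_{ij}\le2^m$, we get $\mathbb E_{\nu_{ij}}f_{ij}^{-\lambda}\le e^{-\lambda\mathrm{KL}(\nu_{ij})/4}$. Iterating over $j$ gives $\mathbb Ee^{\lambda(k_i/4-\log F_i)}\le1$.

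Together, Steps 1 and 2 give $k_i\le k^*:=4D+12m\kappa$.

**Step 3: $\sum_i\Phi_i1_{\{k_i\le k^*\}}\le CL\kappa k^*/m$.** Given $(U,\mathcal F_i)$, the laws $\nu_{ij}$ are fixed and $z_i$ is uniform. Apply Lemma A.2 with $\delta=m^{-\beta}$, and sum over the at most $m^\beta$ values of $j$. On $\{k_i\le k^*\}$, the conditional $\psi_1$ norm of $\Phi_i$ is at most $b^*=CLk^*/m$.

The terms with index $l<i$ are measurable with respect to $(U,\mathcal F_i)$. Iterating over $i$ gives
$$\mathbb E\exp\Big(\sum_i\Phi_i1_{\{k_i\le k^*\}}/b^*\Big)\le2^{2n}.$$

**Step 4: $\sum_j\log g_{ij}(T_{ij})\le CL(\Phi_i+\kappa)$.** For $x\ge0$ and $\lambda\in[0,1]$,
$$x\min(x^\lambda,e)\le1+(1+\lambda)(x-1)+11(\sqrt x-1)^2 .$$
For $x\le4$ this follows from $x^\lambda\le1+\lambda(x-1)$. For $x>4$ it follows from $x\le4(\sqrt x-1)^2$. Integrating against $h_{ij}$ and iterating over $j$, we obtain
$$\mathbb E\Big[e^{-11\Phi_i}\prod_j\min\big(g_{ij}(T_{ij})^\lambda,e\big)\Big]\le1 .$$
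On $\mathcal T$ we have $g_{ij}(T_{ij})\le1/h_{ij}(T_{ij})\le m^C$. With $\lambda=1/(CL)$, the truncation at $e$ has no effect there.

**Step 5: $\log\Lambda_i\le\sum_j\log g_{ij}(T_{ij})+\kappa$.** Given $(z_i,\mathcal F_i)$, weight the law of $U$ by $\prod_jg_{ij}(T_{ij})^{-1}$. Integrating out the $u_j$ in reverse order shows that the weighted law of $(T_{ij})_j$ is at most $\bigotimes_jh_{ij}$, which is its unconditional law.

The conditional law of $\mathbf Y^i$ given $(U,z_i,\mathcal F_i)$ depends only on $(T_{ij})_j$. So the weighted density of $\mathbf Y^i$ is at most $\pi(\mathbf Y^i)$. Therefore $\mathbb E[\Lambda_i/\prod_jg_{ij}(T_{ij})]\le1$.

Combining the five steps,
$$\log\Lambda\le CL\Big(L\kappa\Big(\frac Dm+\kappa\Big)+n\kappa\Big)\le CL^4\Big(\frac{nN_2}{m^2}+n^2\Big).$$
This proves (8), and the theorem. ∎

## A.5. Study of the overlap: proof of Lemma A.2

The lemma is in the spirit of inner product extractors [3] and of mixing in quasirandom groups [10]. Klartag and Regev [15] combined a spectral decomposition with hypercontractivity in a similar way on the sphere.

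We use two classical results. Sets are identified with their indicator vectors, and norms refer to the uniform law.

- **Decomposition of $L^2(\Omega_b)$** [6, 8]. Under the symmetric group, $L^2(\Omega_b)=\bigoplus_{\ell\le\min(b,m-b)}V_\ell$. The $V_\ell$ are absolutely irreducible and pairwise inequivalent, and their type does not depend on $b$. Their dimensions are $d_\ell=\binom m\ell-\binom m{\ell-1}$. The space $V_\ell$ is spanned by the products $\prod_{s\le\ell}(u_{i_s}-u_{j_s})$ over $2\ell$ distinct indices.
- **Bonami's inequality** [21]. A polynomial $P$ of degree $\ell$ in independent signs satisfies $\|P\|_r\le(r-1)^{\ell/2}\|P\|_2$ for $r\ge2$.

### A moment bound

We first show that, for $P\in V_\ell$, $1\le\ell\le m/8$ and $r\ge2$,
$$\|P\|_r\le(Cr)^{\ell/2}\|P\|_2.\tag{9}$$
Draw $\lfloor m/2\rfloor$ disjoint ordered pairs of coordinates at random. For a set $I$ of $\ell$ pairs, let $\chi_I$ be the product of the corresponding differences. There are $n_\ell=\binom{\lfloor m/2\rfloor}\ell$ such sets.

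The number $w=\|\chi_I\|_2^2$ is the probability that $\ell$ given pairs are discordant, so $w\ge c^\ell$. By Schur's lemma, averaging over the pairing,
$$P=\frac{d_\ell}{wn_\ell}\,\mathbb E\sum_I\langle P,\chi_I\rangle\chi_I,\qquad\mathbb E\sum_I\langle P,\chi_I\rangle^2=\frac{wn_\ell}{d_\ell}\|P\|_2^2 .$$

Given which pairs are discordant, the nonzero differences are independent signs. Bonami's inequality therefore gives $\|\sum_Ic_I\chi_I\|_r\le r^{\ell/2}(\sum_Ic_I^2)^{1/2}$. Hence
$$\|P\|_r\le r^{\ell/2}\Big(\frac{d_\ell}{wn_\ell}\Big)^{1/2}\|P\|_2 .$$
Since $d_\ell/n_\ell\le C^\ell$, (9) follows.

### The $\chi^2$ divergence

Let $f=\sum_\ell f_\ell$ be the density of $\nu$, with $f_\ell\in V_\ell$. The function $u\mapsto g_z(|u\cap z|)$ is the projection of $f$ on the functions invariant under the stabilizer of $z$.

By Frobenius reciprocity, the invariant vectors of $V_\ell$ form a space of dimension at most one. When it is nonzero, choose a unit vector $\phi_{\ell,z}$ in it, equivariantly in $z$, and set $P_\ell(z)=\langle f,\phi_{\ell,z}\rangle$. Otherwise set $P_\ell=0$. By Schur's lemma, $P_\ell$ belongs to the component $V_\ell$ of $L^2(\Omega_{b'})$, and
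$$\mathrm{Hel}(\nu,z)\le\mathbb E_h(g_z-1)^2=\sum_{\ell\ge1}P_\ell(z)^2\le\|f-1\|_2^2,\qquad\mathbb EP_\ell^2\le\frac{\|f_\ell\|_2^2}{d_\ell}.$$

Let $t\ge1$, and let $c_0\le1/8$ be a small constant. For $\ell\le c_0m$ we have $d_\ell\ge(m/2\ell)^\ell$. By (9) with $r=2(1+t/\ell)$, the bound $P_\ell^2\le(C(1+t/\ell))^\ell\,\mathbb EP_\ell^2$ fails with probability at most $e^{-t-\ell}$.

For $\ell>c_0m$ we have $d_\ell\ge e^{3c_1m}$, for a small constant $c_1$. We apply Markov's inequality to the sum of these terms. Altogether, with probability at least $1-2e^{-t}$,
$$\mathrm{Hel}(\nu,z)\le\sum_{1\le\ell\le c_0m}\Big(\frac{C(\ell+t)}m\Big)^\ell\|f_\ell\|_2^2+e^{t-3c_1m}\|f-1\|_2^2.\tag{10}$$

For $t\le c_1m$, the right side is at most $Ct\|f-1\|_2^2/m$. For larger $t$, this bound on $\mathrm{Hel}$ is trivial. Thus
$$\|\mathrm{Hel}(\nu,z)\|_{\psi_1}\le C\|f-1\|_2^2/m.\tag{11}$$

Suppose next that $f\le e^k$ with $k\ge1$. Hölder's inequality gives $\|f_\ell\|_2^2=\langle f,f_\ell\rangle\le e^{k/r}\|f_\ell\|_r$. By (9) with $r=2(1+k/\ell)$,
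$$\|f_\ell\|_2^2\le\big(C(1+k/\ell)\big)^\ell\qquad(\ell\le c_0m).$$
If $tk\le c_1m$, the right side of (10) is then at most
$$\sum_{1\le\ell\le c_0m}\Big(\frac{C(\ell+3tk)}m\Big)^\ell+e^{-c_1m}\le\frac{Ctk}m .$$
Here $c_0$ and $c_1$ are chosen so that each ratio in the sum is at most $1/2$. If $tk>c_1m$, the same bound follows from $\mathrm{Hel}\le2$. Thus
$$\|\mathrm{Hel}(\nu,z)\|_{\psi_1}\le Ck/m.\tag{12}$$

### General densities

Split $\Omega_b$ into $E_0=\{f\le e^2\}$ and $E_k=\{e^k<f\le e^{k+1}\}$ for $k\ge2$. Put $w_k=\nu(E_k)$. By convexity,
$$\mathrm{Hel}(\nu,z)\le\sum_kw_k\,\mathrm{Hel}\big(\nu(\cdot\mid E_k),z\big).$$
Since $\mathrm{KL}(\nu)=\mathbb E\vartheta(f)$, and $\vartheta(x)\ge\frac12x\log x$ for $x\ge e^2$, we have $\sum_{k\ge2}kw_k\le2\,\mathrm{KL}(\nu)$.

By (12), the terms with $k\ge2$ contribute at most
$$\frac Cm\sum_{k\ge2}w_k\Big(k+1+\log\frac1{w_k}\Big)$$
to the $\psi_1$ norm. The inequality $w\log(1/w)\le w\,(k+\log(1/\delta))+\delta e^{-k}$ bounds this as required.

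It remains to treat $E_0$. Suppose first that $w_0\ge1/2$. Since $(x1_{\{x\le e^2\}}-1)^2\le C\vartheta(x)$,
$$\|f1_{E_0}/w_0-1\|_2^2\le4\|f1_{E_0}-1\|_2^2\le C\,\mathrm{KL}(\nu),$$
and (11) applies. If $w_0<1/2$, then $\mathrm{KL}(\nu)\ge1/2$. By (12), the contribution is at most $Cw_0(2+\log(1/w_0))/m\le C\,\mathrm{KL}(\nu)/m$. ∎
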